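# A Short Proof of Approximate Faithful Embedding under a Local Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Tishby and Troyansky that "informative" classes are faithfully embedded in half-spaces by a Hebb rule. Its hypothesis is a variance bound that must persist on measurable subsets. Taken literally, this is satisfied by no class, so the printed theorem has a proof of a few lines but is vacuous. Under three natural weakenings, the claim about the Hebb rule is false.

Our main result is a short proof under the local form of the bound that the original argument actually uses, which is equivalent to a margin condition. It gives the original conclusions with the original constants, provided that δ ≤ 1/2 and the metric variance is at least $2\cdot16^{-d_{VC}}$. The proof averages the Hebb sum along diagonals and needs no uniform convergence. We also show that perceptrons with binary weights and an odd number $n\ge5$ of binary inputs meet these conditions under the uniform distributions.

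## 1 Introduction

A basic question about a concept class is whether some representation of its inputs makes all its concepts nearly linear. Tishby and Troyansky [9] proposed a very simple one: encode an input by the labels it receives from $M$ random hypotheses, and a hypothesis by the labels it gives to $M$ random inputs. Their Theorem 5 states that, for "informative" classes, this approximately preserves distances and a Hebb rule recovers most labels.

Later, Ben-David, Eiron and Simon [2] showed that most classes of constant VC dimension have no low-dimensional embedding in half-spaces. Approximate and average-case notions of dimension were studied by Kamath, Montasser and Srebro [5] and by Karchmer and Malach [6]. We know of no later proof of the theorem of [9].

The original proof approximates the Hebb sum in two stages, each by VC uniform convergence, and then has to combine the two errors. We treat the sum in one step. It is an $M\times M$ array of signs, and the entries on each cyclic diagonal are independent.

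In section 3 we note that preserving most labels preserves most distances. Section 4 proves the theorem in two cases.

* Under the definition as printed, it holds for all parameters, but only because the definition is empty.
* Under the local bound used in the original proof, it has real content. Here we assume $\delta\le1/2$, the range in which the confidence $1-2\delta$ is a probability. We also assume that the metric variance is at least $2\cdot16^{-d_{VC}}$, which includes the inverse polynomial regime of [9] once $d_{VC}$ is large.

Section 5 gives a counterexample to three other readings of the definition, and a natural class that satisfies the local one.

The tools are not new. Averaging over diagonals is Hoeffding's device for two-sample $U$-statistics [4, §5]. Fixing the test point and then applying Markov's inequality is how Balcan and Blum [1] analyze votes over random landmarks, and our margin condition is a variant of their notion of a good similarity function. Theirs is the closest earlier argument that we know. The packing bound in Lemma 6 is Dudley's [3].

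## 2 Preliminaries

**Definition 1 (Inputs and hypotheses)** A *class* consists of probability spaces $(X,D)$ and $(H,P)$ and a jointly measurable label $(h,x)\in\{\pm1\}$. We write $d_{VC}$ for the larger of its direct and dual VC dimensions, and assume that it is finite.

**Definition 2 (Metric structure)** The two spaces carry the pseudo-metrics
$$d(h,h')=\Pr_{x}[(h,x)\ne(h',x)],\qquad d(x,x')=\Pr_{h}[(h,x)\ne(h,x')].$$
Put $\Delta=\frac12-d$. For $S\subseteq X$ of positive measure, $\Delta_S(h,h')$ is the same quantity with $D$ conditioned on $S$. Thus
$$2\Delta_S(h,h')=E_{x}\big[(h,x)(h',x)\mid x\in S\big].\tag{1}$$

We quote two standard facts.

**Theorem 1 (Hoeffding [4]; Sauer [8])**

1. The average of $M$ i.i.d. $\{0,1\}$ variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2M}$.
2. A class induces at most $(n+1)^{d_{VC}}$ labelings on any $n$ inputs.

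## 3 Approximate embedding of classes

**Definition 3 (Faithful embedding)** A distance $d'$ on $H$, or on $X$, is *$(\epsilon,\delta)$-faithful* if $\Pr[\,|d'-d|>\epsilon\,]<\delta$ for an independent random pair.

An *embedding by half-spaces* is a pair of measurable maps $w:H\to\mathbb R^M$ and $r:X\to\mathbb R^M$. It defines new labels $\operatorname{sgn}\langle w(h),r(x)\rangle$, where $\operatorname{sgn}0=1$. Through Definition 2 these give new distances $d'$ on both spaces, and the embedding is $(\epsilon,\delta)$-faithful if both distances are. Its *error* is
$$\mathrm{err}=\Pr_{h,x}\big[(h,x)\ne\operatorname{sgn}\langle w(h),r(x)\rangle\big].$$

**Proposition 2** *An embedding with $\mathrm{err}<\epsilon\delta/2$ is $(\epsilon,\delta)$-faithful.*

**Proof:** Let $e(h)$ be the measure of the inputs on which the label of $h$ has changed. Then $|d'(h,h')-d(h,h')|\le e(h)+e(h')$. The right side has mean $2\,\mathrm{err}<\epsilon\delta$, so Markov's inequality gives the claim for $H$. The argument for $X$ is the same. □

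## 4 Faithful representations by the Hebb rule

We begin with Definition 7 of [9].

**Definition 4 (Informative classes, as printed)** A class is *informative*, with metric variance $\sigma>0$, if:

1. its direct and dual VC dimensions are polynomially related;
2. $\operatorname{Var}_{h'}d(h,h')>\sigma$ for almost all $h$, and dually for almost all $x$;
3. these bounds persist when $D$ and $P$ are conditioned on any sets of positive measure.

The proof in [9] uses this hypothesis in a different form. It works with the second moment $E_{h'}\Delta(h,h')^2$, which is at least the variance. By (1), one factor $\Delta$ is an average over inputs. At its Eq. (14), the proof invokes condition 3 to say that no measurable part of this average falls below the bound. We make that use explicit.

**Definition 5 (Locally informative classes)** A class is *locally informative*, with metric variance $\sigma>0$, if for almost all $h$ and every $S\subseteq X$ of positive measure,
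$$E_{h'}\big[\Delta(h,h')\,\Delta_S(h,h')\big]\ge\sigma .$$

**Notation:** Draw $x_1,\dots,x_M\sim D$ and $h_1,\dots,h_M\sim P$, all independently. The *codes* of $h$ and $x$ are $\mathbf h=((h,x_i))_{i\le M}$ and $\mathbf x=((h_j,x))_{j\le M}$. The *Hebb embedding* is $r(x)=\mathbf x$ and $w(h)=(\langle\mathbf h,\mathbf h_j\rangle)_{j\le M}$.

**Theorem 3 (Euclidean embedding)** *Let $0<\epsilon<2\sigma$, $\delta>0$ and $M>\frac{2v}{\epsilon^2}\ln\frac1\delta$. Assume that one of the following holds.*

*(A) The class is informative with metric variance $\sigma$, and $v=d_{VC}$.*

*(B) The class is locally informative with metric variance $\sigma$, $\delta\le\frac12$, and $v\ge1$ is any number with $\sigma\ge2\cdot16^{-v}$.*

*Then:*

1. *The class has an $(\epsilon,\delta)$-faithful embedding by half-spaces in $\mathbb R^M$.*
2. *With probability at least $1-2\delta$ over the sample,*
$$\Pr_{h,x}\Big[(h,x)\ne\operatorname{sgn}\sum_{j=1}^M\sum_{i=1}^M(h,x_i)(h_j,x_i)(h_j,x)\Big]<\epsilon,\tag{2}$$
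*and the normalized Hamming distances between codes are $(\epsilon,\delta)$-faithful on both spaces.*

**Remark 1.** Case (A) is Theorem 5 of [9] as printed. The clause on Hamming distances is included because [9] argues for faithfulness through the scalar products of the codes. Both senses of faithfulness are therefore covered.

**Remark 2.** The VC dimension plays no part in case (B). Taking $v=d_{VC}$, when allowed, gives the original bound on $M$. If $\sigma$ is inverse polynomial in $d_{VC}$, then $v=O(\log d_{VC})$ already suffices. If $\sigma<2\cdot16^{-d_{VC}}$, case (B) needs $v>d_{VC}$ and does not give the original bound.

The idea is to fix $h$ and $x$ and multiply the Hebb sum by the true label. The result is $\sum_{i,j}z_{h,x}(h_j,x_i)$, where
$$z_{h,x}(h',x')=(h,x)(h,x')(h',x')(h',x)\in\{\pm1\}.$$
The rule is correct whenever this sum is positive. We call the mean $m(h,x)=E_{h',x'}\,z_{h,x}(h',x')$ the *margin*. The first two lemmas serve case (B), and the third settles case (A).

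**Lemma 4** *A class is locally informative with metric variance $\sigma$ if and only if $m\ge4\sigma$ almost everywhere.*

**Proof:** Applying (1) to $x'$ and to $x$ gives
$$E_x[m(h,x)\mid x\in S]=4E_{h'}[\Delta(h,h')\Delta_S(h,h')].$$
This proves "if". For "only if", the set $S=\{x:m(h,x)<4\sigma\}$ would violate Definition 5 if it had positive measure. □

**Lemma 5** *If $z:H\times X\to\{\pm1\}$ has mean $m\ge0$, then*
$$\Pr\Big[\sum_{i,j}z(h_j,x_i)\le0\Big]\le e^{-m^2M/2}.$$

**Proof:** The case $m=1$ is trivial. Otherwise choose $t\ge0$ with $\tanh t=m$. Split the sum into the $M$ diagonals $Y_k=\sum_i z(h_{i+k},x_i)$, with indices modulo $M$. Each $Y_k$ is a sum of $M$ independent signs of mean $m$. By Markov's inequality and convexity,
$$\Pr\Big[\sum_kY_k\le0\Big]\le E\,e^{-\frac tM\sum_kY_k}\le\frac1M\sum_kE\,e^{-tY_k}=(\cosh t-m\sinh t)^M=(1-m^2)^{M/2}.$$
Finally, $1-m^2\le e^{-m^2}$. □

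**Lemma 6** *No class satisfies Definition 4.*

**Proof:** Put $\rho=\sqrt\sigma$, and take $N\ge2$ hypotheses at mutual distances greater than $\rho$. A sample of $n=\lceil\frac2\rho\ln N\rceil$ inputs fails to separate a given pair with probability at most $N^{-2}$, so some sample separates all pairs. Theorem 1 gives $N\le(n+1)^{d_{VC}}$, which bounds $N$.

Finitely many closed balls of radius $\rho$ therefore cover $H$. One of them, $T$ with center $c$, has positive measure. For every $h\in H$ and $h'\in T$ we have $|d(h,h')-d(h,c)|\le\rho$. Conditioning $P$ on $T$ thus makes $\operatorname{Var}_{h'}d(h,h')\le\rho^2=\sigma$, contrary to condition 3. □

**Proof of Theorem 3:** Case (A) holds vacuously by Lemma 6.

In case (B), put $u=2\sigma/\epsilon>1$. By Lemmas 4 and 5, almost every fixed pair $h,x$ is mislabeled by the Hebb embedding with probability at most $e^{-8\sigma^2M}$. Averaging over pairs,
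$$E[\mathrm{err}]\le e^{-8\sigma^2M}<\delta^{4vu^2}=\delta\cdot\delta^{4v-1}\cdot\delta^{4v(u^2-1)}\le\delta\cdot\sigma\cdot\frac1u=\frac{\epsilon\delta}2 .\tag{3}$$
Here we used $\delta^{4v-1}\le2\cdot16^{-v}\le\sigma$ and $\delta^{4v(u^2-1)}\le e^{-(u-1)}\le1/u$.

Some sample therefore has $\mathrm{err}<\epsilon\delta/2$, and Proposition 2 gives part 1. By (3) and Markov's inequality, (2) fails with probability less than $\delta/2$.

It remains to treat the codes. For a fixed pair in either space, the normalized Hamming distance is an average of $M$ independent bits whose mean is the true distance. By Theorem 1 it is off by more than $\epsilon$ with probability less than $2\delta^{4v}\le\delta^2/2$. By Markov's inequality, such pairs have measure at least $\delta$ with probability less than $\delta/2$. The failure probabilities for (2) and for the two spaces add up to less than $2\delta$. □

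## 5 Discussion

### 5.1 Relation to the original proof

The sampling argument of [9] uses uniform convergence for the direct problem (its Lemma 7) and for the dual problem (its Lemma 6). It then combines them by treating the errors of $M$ estimated correlations as independent, although all come from one sample. Our Lemma 5 replaces these three steps. Uniformity is unnecessary because (2) concerns only a random pair.

By Lemma 4, Definition 5 is equivalent to the conclusion of Lemma 8 of [9]. In case (B) this is a hypothesis, and we do not claim to derive it from an ordinary variance bound. The derivation in [9] takes the chance that a hypothesis at distance $\frac12-\Delta$ from $h$ agrees with $h$ at a *fixed* input to be $\frac12+\Delta$. In general this is true only on average over inputs.

If $m(h,x)$ does not depend on $x$, the ordinary variance bound does suffice, since then $m=4E_{h'}\Delta^2>4\sigma$. The next example shows that it does not suffice in general.

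### 5.2 Other readings of "informative"

One might try to make Definition 4 nonempty in any of these ways:

* (i) drop condition 3;
* (ii) condition only the measure that defines the distance, and not the one over which the variance is taken;
* (iii) condition both measures, but replace the variance by the mean of $\Delta^2$.

**Proposition 7** *There is a class with $d_{VC}=2$ that satisfies (i), (ii) and (iii) with $\sigma=1/200$, and whose Hebb embedding has $\mathrm{err}\ge1/16$ with probability at least $1-e^{-M/128}$. Hence the guarantee (2) is false under each of these readings.*

**Proof:** Let $H=X=\{\pm1\}\times\{1,2\}$. In both spaces the sign is uniform and, independently, the index is 1 with probability $3/4$. The label of $h=(s,a)$ at $x=(t,b)$ is $st$, except that it is $-st$ when $a=b=2$. The class is self-dual, with VC dimension 2.

Suppose a nonempty $S$ contains $p$ inputs of index 1 and $q$ of index 2, so $p,q\in\{0,1,2\}$. Then $|2\Delta_S(h,h')|$ is either 1 or $|3p-q|/(3p+q)\ge1/5$. Thus $\Delta_S^2\ge1/100$ always, which gives (iii). Under the unconditioned $P$, the sign symmetry makes $\Delta_S$ have mean zero. This gives (i) and (ii).

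Now let $h$ and $x$ both have index 2. Such pairs have measure $1/16$. The signs $s,t$ cancel in $z_{h,x}$, and for all these pairs $z_{h,x}(h',x')=-1$ exactly when $h'$ and $x'$ both have index 1. Hence $m=1-2\cdot\frac9{16}=-\frac18$. By Lemma 5 applied to $-z_{h,x}$, all these pairs are mislabeled with probability at least $1-e^{-M/128}$. Taking $\epsilon=1/200$, $\delta=1/4$ and $M$ large contradicts the guarantee. □

### 5.3 A locally informative class

It is conjectured in [9] that neural networks are informative. We verify the local condition for a single binary neuron, which shows that case (B) is not vacuous.

**Proposition 8** *Let $n=2k+1\ge5$, let $H=X=\{\pm1\}^n$ with the uniform measures, and let $(h,x)=\operatorname{sgn}\sum_ih^ix^i$, where superscripts denote coordinates. This self-dual class has $k\le d_{VC}\le n$ and is locally informative with $\sigma=\frac18n^{-3/2}\ge2\cdot16^{-d_{VC}}$.*

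**Proof:** There are $2^n$ hypotheses, so $d_{VC}\le n$. For $y\in\{\pm1\}^k$, the hypothesis $(y,y,1)$ has scalar product $2y^i+1$ with the input $(\mathbf 1,\,2e_i-\mathbf 1,\,1)$. These $k$ inputs are therefore shattered. The last inequality of the statement follows from $4^{n-1}\ge16n^{3/2}$.

Let $f$ be the majority function and let $\chi_J(\xi)=\prod_{i\in J}\xi^i$. The Fourier coefficients of $f$ vanish on sets of even size, and for $|J|=2j+1$ they are [7, §5.3]
$$\hat f(J)=(-1)^j\,a\,\binom kj\Big/\binom{2k}{2j},\qquad a=4^{-k}\binom{2k}k,\qquad na^2\ge\frac2\pi .$$
The ratio of binomials is log-convex in $j$, since its successive quotients are $(2j+1)/(2k-2j-1)$. It equals $1/(n-2)$ at $j=1$ and at $j=k-1$. So $|\hat f(J)|\le a/(n-2)$ for $1<|J|<n$.

Let $\xi$ be the coordinatewise product of $h$ and $x$. Expanding the three labels that involve $h'$ or $x'$ gives
$$m(h,x)=f(\xi)\sum_J\hat f(J)^3\chi_J(\xi).$$
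This is even in $\xi$, so assume that $s=\sum_i\xi^i>0$. The sets of sizes 1 and $n$ contribute $a^3\big(s+(-1)^{(s-1)/2}\big)\ge2a^3$. By Parseval's identity, the other sets contribute at most $\frac a{n-2}(1-\frac2\pi)$ in absolute value. Since $n/(n-2)\le5/3$,
$$m(h,x)\ge\frac an\Big(\frac4\pi-\frac53\Big(1-\frac2\pi\Big)\Big)\ge\frac12n^{-3/2}.$$
Lemma 4 completes the proof. □
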